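\documentclass[journal,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{comment}{Comment}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A short proof of two stability tests for switched descriptor
systems with a rank-one difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\parindent0mm

\begin{abstract}
We give a short proof of the eigenvalue tests of Sajja, Corless, Zeheb and
Shorten for switching between two linear descriptor systems of indices zero
and one, or one and two. Both tests follow from one statement about the
reduced system matrices of two modes $E_i\dot x=A_ix$ with $A_i$ invertible.
If the first matrix is Hurwitz, the difference has rank at most one, the
product has no negative real eigenvalue, and the reduced state is continuous
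at switching, then the system is globally uniformly exponentially stable.
The proof uses a determinant identity and Plancherel's theorem. It needs
neither the Kalman--Yakubovich--Popov lemma nor the original assumptions of
controllability, observability and a simple zero eigenvalue.
\end{abstract}

\section{Introduction}

Descriptor models $E\dot x=Ax$ arise when differential equations are coupled
to algebraic constraints, as in electrical networks and constrained
mechanical systems \cite{dai}. Closing a switch or engaging a constraint can
change the index of such a model, and stability of the separate modes does
not settle stability of the switched system \cite{liberzon}.

\medskip
Sajja, Corless, Zeheb and Shorten \cite[Theorems 3 and 5]{source} gave
eigenvalue tests for two modes of indices zero and one, or one and two. They
assume a rank-one difference between the modes and a continuity condition at
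switching. Their proof obtains a Lyapunov matrix from the main theorem of
\cite{singular}, which rests on a test for strict positive realness and on
the Kalman--Yakubovich--Popov (KYP) lemma. A lemma on kernels, a Lyapunov
theorem for switched descriptor systems and the order reduction theorem of
\cite{reduction} then complete the argument. The theorem of \cite{singular}
is a singular counterpart of the Shorten--Narendra theorem \cite{narendra}.
King and Nathanson \cite{king} proved the latter without the KYP lemma, using
convex analysis and the theory of moments, but they treat two Hurwitz
matrices, and here one matrix is singular. Related positive-real conditions
for two modes are obtained in \cite{mayo} by constructing quadratic Lyapunov
functionals.

\medskip
In this note we estimate the solutions directly. We regard the second mode as
the first mode driven by a scalar input $u$. At each instant either $u$ or an
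associated output vanishes, and $u$ is bounded by a multiple of the state.
These two facts and Plancherel's theorem bound the energy of a solution by
its initial state, and exponential decay follows. Beyond linear algebra and
calculus, Plancherel's theorem is the only result used without proof.

\medskip
The ingredients are classical. The change of variable $z=Y^Tx$ is that of
\cite{reduction}, and Lemma~\ref{lem:speed} is a standard fact about
consistency spaces \cite{owens}. The link between the eigenvalues of a matrix
product and the real part of a transfer function comes from
\cite{narendra,singular}. Applying Plancherel's theorem to quadratic
constraints is the input--output method of absolute stability theory
\cite{desoer,iqc}, and the passage from an energy bound to exponential decay
follows Datko \cite{datko}. Our contribution is to combine these so that the
bound on $u$ disposes of the high frequencies. This makes strict positive
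realness unnecessary, and several hypotheses of \cite{source} with it.

\section{Preliminary Results}

All matrices are real. We write $|\cdot|$ for the Euclidean norm and the
induced matrix norm, $\|\cdot\|$ for the norm of $L^2(0,\infty)$, and $j$ for
the imaginary unit. A matrix is \emph{Hurwitz} if all its eigenvalues have
negative real part.

\medskip
Let $E,A\in\R^{n\times n}$. As in \cite{source}, $A$ is always invertible.
The eigenvalues of $(E,A)$ are the roots of $\det(sE-A)$, that is, the
reciprocals of the non-zero eigenvalues of $A^{-1}E$. The pair is
\emph{stable} if they all have negative real part. Its \emph{index} is the
least $k\ge0$ for which $(A^{-1}E)^k$ and $(A^{-1}E)^{k+1}$ have the same
image.

\medskip
\begin{lemma}\label{lem:speed}
For every $F\in\R^{r\times r}$ there is $L>0$ such that every differentiable
solution of $z=F\dot z$ on an open interval satisfies $|\dot z|\le L|z|$.
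\end{lemma}

\medskip
{\sc Proof:} If $z$ takes its values in the subspace $\im F^k$, then so does
$\dot z$, and hence $z=F\dot z$ takes its values in $\im F^{k+1}$. By
induction, $z$ and $\dot z$ lie in $\mathcal C=\im F^r$. Since
$F\mathcal C=\mathcal C$, the map $F$ is injective on $\mathcal C$, so
$|\xi|\le L|F\xi|$ on $\mathcal C$ for some $L>0$. Take $\xi=\dot z$.
\textbf{Q.E.D.}

\subsection{Linear switched descriptor systems}

We study the system
\begin{equation}\label{eq:sys}
E_{\sigma(t)}\dot x=A_{\sigma(t)}x,\qquad \sigma(t)\in\{1,2\},
\end{equation}
with $A_1,A_2$ invertible. The signal $\sigma$ switches finitely often in
each bounded interval. A solution is differentiable and satisfies
\eqref{eq:sys} between switching instants, and has one-sided limits at those
instants. We take $\sigma$ and $x$ to be right-continuous. Each theorem below
also specifies a quantity that must be continuous at switching. The system is
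\emph{globally uniformly exponentially stable} (GUES) if there are
$\alpha,\beta>0$ such that
\[
|x(t)|\le\beta e^{-\alpha(t-t_0)}|x(t_0)|,\qquad t\ge t_0,
\]
for every $\sigma$ and every solution that meets this continuity condition.

\subsection{A frequency-domain inequality}

\begin{lemma}\label{lem:freq}
Let $F\in\R^{r\times r}$ be Hurwitz, let $g,h\in\R^r$, and suppose that
$F(F-gh^T)$ has no negative real eigenvalue. For $\omega\in\R$ put
\[
R(\omega)=(j\omega F-I)^{-1}g,\quad G(\omega)=1-j\omega h^TR(\omega).
\]
Then for every $\eta>0$ there is $K>0$ such that
\begin{equation}\label{eq:freq}
|R(\omega)|^2\le\eta+K\re G(\omega)\quad\text{for all }\omega\in\R.
\end{equation}
\end{lemma}

\medskip
{\sc Proof:} As $F$ has no imaginary eigenvalue, the matrix
$D=I+\omega^2F^2=(I+j\omega F)(I-j\omega F)$ is invertible, and
$R=-D^{-1}(I+j\omega F)g$. The identity
$\det(D-ab^T)=(1-b^TD^{-1}a)\det D$ gives
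\begin{align}
\re G(\omega)&=1-\omega^2h^TD^{-1}Fg\nonumber\\
&=\frac{\det\bigl(I+\omega^2F(F-gh^T)\bigr)}{\det(I+\omega^2F^2)}.
\label{eq:det}
\end{align}
By hypothesis this continuous function never vanishes. It equals $1$ at
$\omega=0$, so it is positive everywhere. Since $F$ is invertible,
$R(\omega)\to0$ as $|\omega|\to\infty$, so the set on which $|R|^2\ge\eta$ is
compact. Let $K>0$ be an upper bound for $|R|^2/\re G$ on that set.
\textbf{Q.E.D.}

\section{Main results}

We first prove a general result, and then read off the two tests.

\medskip
\begin{theorem}\label{th:main}
Consider \eqref{eq:sys} with $E_i=X_iY_i^T$, where
$X_i,Y_i\in\R^{n\times r}$, and with $Y_\sigma^Tx$ continuous at switching.
Put $\tilde E_i=Y_i^TA_i^{-1}X_i$ and suppose that
\begin{itemize}
\item[(a)] $\tilde E_1$ is Hurwitz;
\item[(b)] $\tilde E_2=\tilde E_1-gh^T$ for some $g,h\in\R^r$;
\item[(c)] $\tilde E_1\tilde E_2$ has no negative real eigenvalue.
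\end{itemize}
Then the system is GUES.
\end{theorem}

\medskip
{\sc Proof:} Write $F=\tilde E_1$, and rescale $g$ and $h$ so that $|h|\le1$.
Choose $L$ by Lemma~\ref{lem:speed} to serve for both $\tilde E_1$ and
$\tilde E_2$, and choose $K$ by Lemma~\ref{lem:freq} with $\eta=1/(2L^2)$.

\medskip
\emph{Step 1: reduction.} Let $z=Y_\sigma^Tx$, which is continuous. Between
switching instants $x=A_\sigma^{-1}X_\sigma\dot z$, and therefore
\begin{equation}\label{eq:z}
z=\tilde E_\sigma\dot z,\qquad |\dot z|\le L|z|.
\end{equation}
Thus $z$ is locally Lipschitz, and each of $|x|$, $|z|$ is at most a fixed
multiple of the other, at switching instants too by right-continuity. After a
shift of time, it suffices to show that continuous solutions of \eqref{eq:z}
satisfy $|z(T)|\le\beta e^{-\alpha T}|z(0)|$ for all $T>0$, with fixed
$\alpha,\beta>0$.

Fix $T$. Continuing $z$ beyond $T$ by $\dot z=F^{-1}z$ does not change $z(0)$
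or $z(T)$, so we may assume that $\sigma=1$ after $T$. As $F^{-1}$ is
Hurwitz, $z$ and $\dot z$ then decay exponentially, and all the integrals
below converge.

\medskip
\emph{Step 2: energy bound.} Put $u=0$ in mode $1$ and $u=h^T\dot z$ in mode
$2$. In both modes,
\begin{equation}\label{eq:u}
F\dot z-z=gu,\quad u\,(u-h^T\dot z)=0,\quad |u|\le L|z|.
\end{equation}
Let $v(t)=e^{tF^{-1}}z(0)$ and $w=z-v$. Then $|\dot v|\le L|v|$, and
\[
F\dot w-w=gu,\qquad w(0)=0.
\]
Extend $u$ and $w$ by zero to $t<0$ and take Fourier transforms,
$\hat u(\omega)=\int u(t)e^{-j\omega t}dt$. Since the extended $w$ is
continuous, $\dot w$ has transform $j\omega\hat w$. Hence $\hat w=R\hat u$,
and $u-h^T\dot w$ has transform $G\hat u$. Multiply \eqref{eq:freq} by
$|\hat u|^2/2\pi$ and integrate. Plancherel's theorem gives
\[
\|w\|^2\le\eta\|u\|^2+K\int_0^\infty u\,(u-h^T\dot w)\,dt.
\]
By \eqref{eq:u} the integrand equals $u\,h^T\dot v$, which is at most
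$L^2|z||v|$. Using the Cauchy--Schwarz inequality on both sides,
\[
\|z\|^2-2\|z\|\|v\|\le\|w\|^2\le\tfrac12\|z\|^2+KL^2\|z\|\|v\|.
\]
Therefore $\|z\|\le(4+2KL^2)\|v\|$, and so
\begin{equation}\label{eq:energy}
\int_0^\infty|z|^2dt\le\gamma\,|z(0)|^2,
\end{equation}
where $\gamma=(4+2KL^2)^2\int_0^\infty|e^{tF^{-1}}|^2dt$ does not depend on
$\sigma$, $z$ or $T$.

\medskip
\emph{Step 3: decay.} Let $W(t)=\int_t^\infty|z(s)|^2ds$. Applying
\eqref{eq:energy} to the solution $z(t+\cdot)$ gives
$W\le\gamma|z|^2=-\gamma\dot W$. Hence
$W(T)\le e^{-T/\gamma}W(0)\le\gamma e^{-T/\gamma}|z(0)|^2$, and
\begin{align*}
|z(T)|^2=-2\int_T^\infty z^T\dot z\,dt&\le2LW(T)\\
&\le2L\gamma\,e^{-T/\gamma}|z(0)|^2.
\end{align*}
\textbf{Q.E.D.}

\subsection*{Switching between index-zero and index-one systems}

\begin{theorem}\label{th:01}
Consider \eqref{eq:sys} with $x$ continuous at switching. Suppose that
$(E_1,A_1)$ is stable and of index zero, that
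$A_2^{-1}E_2=A_1^{-1}E_1-gh^T$ for some vectors $g,h$, and that
$A_1^{-1}E_1A_2^{-1}E_2$ has no negative real eigenvalue. Then the system is
GUES.
\end{theorem}

\medskip
{\sc Proof:} Take $X_i=E_i$ and $Y_i=I$ in Theorem~\ref{th:main}. The matrix
$\tilde E_1=A_1^{-1}E_1$ is invertible because the index is zero, and is then
Hurwitz because $(E_1,A_1)$ is stable. \textbf{Q.E.D.}

\subsection*{Switching between index-one and index-two systems}

\begin{theorem}\label{th:12}
Consider \eqref{eq:sys} with $E_i=X_iY_i^T$, where
$X_i,Y_i\in\R^{n\times r}$ have full column rank, and with $Y_\sigma^Tx$
continuous at switching. Suppose that $(E_1,A_1)$ is stable and of index one,
and that the matrices $\tilde E_i=Y_i^TA_i^{-1}X_i$ satisfy (b) and (c) of
Theorem~\ref{th:main}. Then the system is GUES.
\end{theorem}

\medskip
{\sc Proof:} We check (a). The matrix $M=A_1^{-1}X_1Y_1^T$ has rank $r$.
Because the index is one, so does $M^2=A_1^{-1}X_1\tilde E_1Y_1^T$. Hence
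$\tilde E_1$ is invertible. The products $\tilde E_1=Y_1^T(A_1^{-1}X_1)$ and
$M=(A_1^{-1}X_1)Y_1^T$ have the same non-zero eigenvalues, and those of $M$
have negative real part by stability. \textbf{Q.E.D.}

\medskip
\begin{comment}
{\rm Theorems 3 and 5 of \cite{source} are Theorems \ref{th:01} and
\ref{th:12} above with three further hypotheses:
\begin{itemize}
\item $(E_2,A_2)$ is stable, of index one and two respectively;
\item $(\tilde E_1,g)$ is controllable and $(\tilde E_1,h)$ is observable;
\item $\tilde E_1\tilde E_2$ has exactly one zero eigenvalue.
\end{itemize}
Both are therefore proved in full. Stability of the second mode is a
consequence of our conclusion, with $\sigma\equiv2$.}
\end{comment}

\medskip
\begin{comment}
{\rm If zero has algebraic multiplicity $m$ as an eigenvalue of
$\tilde E_1\tilde E_2$, then \eqref{eq:det} shows that $\re G$ is of order
$\omega^{-2m}$ at infinity. For singular $\tilde E_2$, the condition $m=1$
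thus supplies the high-frequency bound that strict positive realness
requires. The term $\eta$ in \eqref{eq:freq} makes this rate irrelevant. On
the other hand, the argument of \cite{source} also produces a quadratic
Lyapunov function, and ours does not.}
\end{comment}

\section{Numerical examples}

\begin{example}[Indices zero and one]\label{ex:one}
{\rm Take $\mu\ddot q+\dot q+q=0$, where $\mu$ switches between $1$ and $0$
and $x=(q,\dot q)^T$ is continuous. Then
\[
E_1=I,\quad E_2=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
A_1=A_2=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}.
\]
Mode $2$ can be entered whenever the spiral trajectory of mode $1$ meets the
line $q+\dot q=0$. With $\tilde E_i=A_i^{-1}E_i$,
\begin{equation}\label{eq:ex}
\tilde E_1=\begin{bmatrix}-1&-1\\1&0\end{bmatrix},\qquad
\tilde E_2=\begin{bmatrix}-1&0\\1&0\end{bmatrix}.
\end{equation}
The first matrix is Hurwitz, the difference has rank one, and
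$\tilde E_1\tilde E_2=\left[\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right]$
has a double eigenvalue at zero. By Theorem~\ref{th:01} the system is GUES.

The proof in \cite{source} uses a symmetric $P$ with
$P\tilde E_1+\tilde E_1^TP<0$ and $P\tilde E_2+\tilde E_2^TP\le0$. No such
matrix exists here. To see this, let $e=(0,1)^T$ and $\xi=(1,-1)^T$. Since
$\tilde E_2e=0$, the second inequality forces $\tilde E_2^TPe=0$, that is,
$\xi^TPe=0$. But $e=\tilde E_1\xi$, which contradicts the first inequality.}
\end{example}

\medskip
\begin{example}[Indices one and two]
{\rm Take $\ddot q+\dot q+q=f$, with $f=0$ in mode $1$ and with the force $f$
maintaining the constraint $q+\dot q=0$ in mode $2$. For $x=(q,\dot q,f)^T$
we have $E_1=E_2=\operatorname{diag}(1,1,0)$ and
\[
A_1=\begin{bmatrix}0&1&0\\-1&-1&1\\0&0&1\end{bmatrix},\quad
A_2=\begin{bmatrix}0&1&0\\-1&-1&1\\1&1&0\end{bmatrix}.
\]
The modes are stable, of indices one and two. Let $X_i=Y_i$ consist of the
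first two columns of the identity. The reduced matrices are again
\eqref{eq:ex}. By Theorem~\ref{th:12} the system is GUES when $q$ and
$\dot q$ are continuous, although $f$ may jump.}
\end{example}

\section{Conclusions}

The two eigenvalue tests of \cite{source} follow from one determinant
identity and one energy estimate. The argument keeps the rank-one and
continuity assumptions, and dispenses with controllability, observability and
the condition on the zero eigenvalue. The rank-one assumption is what turns
the eigenvalue condition into the scalar inequality \eqref{eq:freq}, and
differences of higher rank are not treated here.

\end{document}
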